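\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Detecting Change-points in the Mean of a Multivariate Linear Process with Arbitrary Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual tests for a change in the mean of a multivariate linear process need decaying coefficients and a positive-definite long-run covariance matrix. We remove both assumptions. We construct one procedure whose false alarm probability is bounded, in finite samples, simultaneously over all square-summable coefficient sequences. The innovations may be non-Gaussian and dependent; they must satisfy a Poincar\'e inequality and have bounded Fisher information. For every such process, the procedure finds each isolated change that could be found by a test knowing the coefficients, the innovation law, the date and the jump. The only losses are polylogarithmic factors in the jump size and the window length, and a superpolynomially small recording error imposed on the competing test. We prove that losses of this kind are unavoidable in dimension two or more. In particular, when the long-run covariance matrix of a short-memory process is singular, changes along its kernel are detected at rate $N^{-3/2}$, up to logarithms.
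\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A change-point in the mean is a time at which the level of a series moves abruptly. How easily it can be seen depends on the noise. For example, a jump may be invisible in each of two volatile prices and obvious in their difference. Since \citet{page}, most tests have been built from cumulative sums. For dependent multivariate data these are normalized by an estimate of the long-run covariance matrix $\Sigma$; see \citet{hks}.

\citet{samanta} carries out this program for the linear process
\begin{equation}\label{eq:lin}
X_t=\sum_{k\ge0}C_k\,\xi(t-k),\qquad \sum_k k\|C_k\|<\infty,
\end{equation}
with $m$-dependent innovations, using a smoothed periodogram and the critical values of \citet{kiefer}. That paper closes by pointing out a limitation: $\Sigma$ need not be positive-definite. Its application, to five daily bitcoin prices, shows how natural the difficulty is. Prices wander, so $\Sigma$ may not exist, and an opening price essentially repeats the previous closing price, so the spectral density matrix is nearly singular. We are led to ask what can be done when nothing at all is assumed about the coefficients.

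We observe $Y_t=\mu_t+X_t\in\R^d$ for $1\le t\le N$. As the level is unknown, we work with the differences
\begin{equation}\label{eq:model}
D_t=Y_{t+1}-Y_t=\delta_t+V_t,\qquad
V_t=\sum_{k\in\Z}B_k\,\xi(t-k),\qquad \sum_k\|B_k\|^2<\infty,
\end{equation}
where $\delta_t=\mu_{t+1}-\mu_t$. We call $t$ a change-point if $\delta_t\ne0$, and the hypotheses are
\[
H_0:\ \delta_t=0\text{ for all }t
\qquad\text{vs}\qquad
H_a:\ \delta_t\ne0\text{ for some }t.
\]
Model \eqref{eq:model} contains \eqref{eq:lin}. It also contains long memory, unit roots, cointegration, noncausal and noninvertible filters, and spectral densities that are discontinuous or of deficient rank. The coefficients may depend on $N$.

Power will be measured against a statistician who knows the process. Put
\[
\sigma=\max\Big\{\Big(\sum_k\|B_k\|^2\Big)^{1/2},\ \max_t|\delta_t|\Big\}.
\]
For a window of radius $n$ and a precision parameter $L$, define
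\begin{equation}\label{eq:rho}
\rho_n(\delta)^2=\sup_{q\ne0}
\frac{(q_0^T\delta)^2}{\Var\big(\sum_{|r|\le n}q_r^TV_{-r}\big)+e^{-2L}\sigma^2|q|^2},
\qquad q=(q_r)_{|r|\le n},\quad q_r\in\R^d.
\end{equation}
Thus $\rho_n$ is the signal-to-noise ratio of generalized least squares when the differences are recorded with relative error $e^{-L}$. One may think of $L=\lceil\log^2N\rceil$. We prove three theorems.

\begin{enumerate}
\item One procedure, depending only on $N$, $d$ and $L$, reports a collection of intervals. With probability at least $1-e^{-L}$, each of them contains a change-point, and every isolated change-point with $\rho_n\ge L^C$ is the center of a reported interval of radius at most $nL^C$. Here $C$ is an absolute constant (Theorem \ref{thm:main}).
\item If $\rho_n$ is small, no test based on that window can succeed, even if it knows the process, the date and the jump (Theorem \ref{thm:converse}). So the first result is optimal for each individual process, up to the stated factors.
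\item For $d\ge2$ these factors cannot both be replaced by constants. Without the recording error, matching a window of radius $n$ requires of order $dn^2$ observations or more (Theorem \ref{thm:lower}).
\end{enumerate}

Several earlier approaches weaken the assumptions on the noise. Self-normalization \citep{shaozhang} avoids estimating $\Sigma$, but needs a nondegenerate invariance principle. \citet{hlt} allow scalar noise that is either stationary or has a unit root. \citet{astonkirch} study oracle projections and observe that a degenerate covariance can make detection easy.

The closest results concern scalar Gaussian noise. \citet{ksn} analyze the likelihood ratio test with a known spectral density, and a plug-in version under conditions on its estimate. \citet{pp16} show that standard autocorrelation robust tests typically have severe size or power problems. \citet{pp18} give conditions on the design under which size can be controlled over all spectral densities, but do not address the resulting detection rates. We know of no earlier result, for multivariate or non-Gaussian linear processes, that combines validity over all coefficient sequences with nearly optimal power for each of them.

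We borrow several ideas. Weighting frequency bands by an estimated noise level goes back to \citet{hannan}. Recognizing a step by the agreement of its phases across frequencies is familiar in image analysis \citep{morrone}. Comparison with an oracle filter on a shorter window is used in adaptive denoising, following Juditsky and Nemirovski; see \citet{ostrovskii}. Reporting intervals that must each contain a change follows \citet{fryzlewicz}. What is new is the way the null distribution is controlled. The spectral density cannot be estimated uniformly over our model, and we use no limit theorem. Stationarity shows that the statistic is small at a typical time, and a stability property of complex polynomials, together with concentration of measure, extends this to all times.

Section \ref{sec:pre} gives the assumptions on the innovations and the auxiliary results. Section \ref{sec:theory} contains the procedure and the three theorems. Section \ref{sec:app} applies them to a singular long-run covariance matrix.

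\section{Preliminaries}\label{sec:pre}

In Sections \ref{sec:pre} and \ref{sec:theory}, $C$ and $c$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The Hellinger distance $d_H$ between two laws is the $L^2$ distance between the square roots of their densities.

\begin{definition}\label{def:reg}
Let $\kappa\ge1$. A centered, square-integrable, strictly stationary sequence of random vectors $\{\xi(t)\}_{t\in\Z}$ is \textbf{$\kappa$-regular} if every block $\Xi=(\xi(1),\dots,\xi(r))$ satisfies
\begin{align}
\Var F(\Xi)&\le\kappa^2\,\E|\nabla F(\Xi)|^2&&\text{for all smooth }F,\tag{P}\\
d_H(\Xi,\Xi+h)&\le\kappa|h|&&\text{for all deterministic }h.\tag{H}
\end{align}
\end{definition}

Both conditions are preserved under independent products. They therefore hold for independent, identically distributed innovations with a Poincar\'e inequality and finite Fisher information, such as Gaussian, Laplace or logistic ones. They also hold for the centered version of
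\[
\xi(t)=\tilde f\big(Z(t-m),\dots,Z(t+m)\big)+\epsilon Z'(t),
\]
where $\tilde f$ is Lipschitz, $\epsilon>0$, and $Z,Z'$ are independent Gaussian white noises. Indeed, $\Xi$ is then a Lipschitz image of a Gaussian vector, with a constant independent of $r$, and the last term gives (H). This is a smoothed form of the dependent innovations simulated by \citet{samanta}.

By (P), the linear form $\langle a,\xi\rangle=\sum_ta_t^T\xi(t)$ exists in $L^2$ for every $a\in\ell^2$. We call a real random vector \emph{standard} if its coordinates are such forms with orthonormal coefficient sequences. A complex vector $\zeta$ is standard if $\sqrt2(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ is.

\begin{lemma}\label{lem:std}
Let $\xi$ be $\kappa$-regular and let $U$ be a real standard vector. Then $U$ satisfies (P) and (H), and the following hold.
\begin{enumerate}
\item[(a)] If $F$ is $1$-Lipschitz, then $\Prob(|F(U)-\E F(U)|>x)\le Ce^{-cx/\kappa}$. Hence $\Prob(U\in E)\ge1/4$ implies $\Prob(\operatorname{dist}(U,E)\ge x)\le Ce^{-cx/\kappa}$.
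\item[(b)] $U$ has a density $f^2$, where $f$ belongs to the Sobolev space $H^1$ and $\|\partial_vf\|_{L^2}\le\kappa$ for all unit vectors $v$.
\item[(c)] If $U$ is one-dimensional, its density is at most $\kappa$, and $c\kappa^{-2}\le\Var U\le\kappa^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For finitely supported coefficients, (P) follows from the chain rule, and (H) from the fact that a measurable map cannot increase $d_H$. Both pass to $L^2$ limits, since $d_H$ is lower semicontinuous under weak convergence. Part (a) is the theorem of \citet{gromov}; see also \citet[Section 3.1]{ledoux}. By (H), translation is continuous in total variation, so a density exists, and (H) bounds the difference quotients of its square root. This gives (b). In dimension one, $\sup f^2\le\|f\|_{L^2}\|f'\|_{L^2}\le\kappa$. This bounds the variance from below, and (P) bounds it from above.
\end{proof}

\begin{lemma}\label{lem:classical}
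The following polynomial inequalities hold.
\begin{enumerate}
\item[(a)] \textup{[Markov; \citealp[Chapter 4]{devore}]} If $P$ has degree at most $k$, then $\sup_{[0,1]}|P'|\le2k^2\sup_{[0,1]}|P|$.
\item[(b)] \textup{[Bernstein; \citealp[Chapter 4]{devore}]} If $G$ is a trigonometric polynomial of degree at most $n$, then $\int_{-\pi}^\pi|G'|\le n\int_{-\pi}^\pi|G|$.
\item[(c)] \textup{[Remez; \citealp{brudnyi}]} If $E$ is a subset of positive measure of a convex body $\mathcal K\subset\R^r$ and $P$ has degree at most $k$, then
\[
\sup_{\mathcal K}|P|\le\big(4r\operatorname{vol}\mathcal K/\operatorname{vol}E\big)^k\sup_E|P|.
\]
\end{enumerate}
\end{lemma}

Part (c) extends to complex coefficients by considering $\operatorname{Re}(e^{i\vartheta}P)$. The next lemma says that a complex polynomial is usually stable in relative terms, whatever its coefficients. The reason is that its zero set has real codimension two. Related estimates appear in the analysis of condition numbers \citep{bcl}.

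\begin{lemma}\label{lem:poly}
Let $P\not\equiv0$ be a polynomial on $\C^r$ of degree at most $k$. There is a measurable function $M_P:\C^r\to[0,\infty]$, infinite on the zeros of $P$, such that
\begin{equation}\label{eq:rel}
\left|\frac{P(z+h)}{P(z)}-1\right|\le M_P(z)|h|
\quad\text{whenever } M_P(z)<\infty\text{ and }M_P(z)|h|\le1.
\end{equation}
Moreover, for every standard $\zeta\in\C^r$ and every $T\ge2$,
\[
\E\min\{M_P(\zeta),T\}^2\le Cr^2k^3\kappa^2\log^2T.
\]
\end{lemma}

\begin{proof}
For a unit vector $v$, let $\eta_v(z)$ be the reciprocal of the smallest modulus of a zero of $w\mapsto P(z+wv)$, and put $\eta_v(z)=0$ if there is no zero. Let $\eta(z)$ be the smallest median of $\eta_v(z)$ for $v$ uniform on the sphere. Set $M_P=32rk\eta$.

Write $P(z+h)/P(z)=1+\sum_{j\ge1}P_j(h)$, with $P_j$ homogeneous of degree $j$. Factoring on the line through $v$ gives $|P_j(v)|\le(k\eta_v)^j$. So $|P_j|\le(k\eta)^j$ on at least half of the unit ball. By Lemma \ref{lem:classical}(c), $|P_j(h)|\le(16rk\eta|h|)^j$ for all $h$. Summing over $j$ proves \eqref{eq:rel}.

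For $f\in H^1(\R^2)$ and $0<\epsilon\le1/2$ we have
\[
\int_{|w|\le\epsilon}f^2\le C\epsilon^2\log(1/\epsilon)\|f\|_{H^1}^2.
\]
To see this, split $f$ at frequency $1/\epsilon$. The low part is bounded by $C\sqrt{\log(1/\epsilon)}\|f\|_{H^1}$, and the high part has $L^2$ norm at most $\epsilon\|f\|_{H^1}$. Summing over dyadic $\epsilon\ge 1/(2T)$ gives
\[
\int f(w)^2\min\{|w-w_0|^{-1},T\}^2\,dw\le C\log^2T\,\|f\|_{H^1}^2\qquad(w_0\in\C).
\]
Almost every complex line parallel to $v$ contains at most $k$ zeros of $P$. Apply the last inequality on each line to the square root of the density of $\zeta$, and integrate over the lines. Lemma \ref{lem:std}(b) gives $\E\min\{\eta_v(\zeta),T\}^2\le Ck\kappa^2\log^2T$. Finally, $\min\{\eta,T\}^2$ is at most twice the average of $\min\{\eta_v,T\}^2$ over $v$.
\end{proof}

\section{Theoretical results}\label{sec:theory}

Fix an integer $L\ge\max\{\log N,d,\kappa,L_0\}$, where $L_0$ is a sufficiently large absolute constant. Put
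\[
p=dL,\qquad\lambda=L^{30},\qquad K=\lambda^4.
\]
We have not tried to optimize any exponent.

We first need smooth functions $\varphi_1,\dots,\varphi_p$, with essentially disjoint supports in $[0,1]$, such that
\begin{equation}\label{eq:moments}
\int\varphi_j(x)x^l\,dx=\mathbf 1\{l=0\},\qquad0\le l<L.
\end{equation}
Let $\beta$ be the probability density on $(0,1)$ proportional to $\exp\{-1/(x(1-x))\}$. It satisfies $|\beta^{(a)}|\le C^{a+1}(a!)^2$. Divide $[0,1]$ into $4L^2$ equal parts and each part into $p$ equal slots. Let $\beta_{aj}$ be the density $\beta$ rescaled to slot $j$ of part $a$. By Lemma \ref{lem:classical}(a), every real polynomial $P$ of degree less than $L$ satisfies $|P(0)|\le2\max_a|\int P\beta_{aj}|$. The Hahn--Banach theorem therefore provides $\varphi_j=\sum_ac_{aj}\beta_{aj}$ satisfying \eqref{eq:moments}, with $\sum_a|c_{aj}|\le2$. In particular, $|\varphi_j|\le CL^4$. Since $\sum_ac_{aj}=1$, we also have $|\varphi_j|\ge c$ on some interval of length at least $cL^{-4}$.

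The procedure has four stages.

\medskip\noindent\emph{Normalization.}
If all $D_t$ vanish, report nothing. Otherwise let $\hat\sigma$ be the smallest integer power of $e$ that is at least $e^{4L}\max_t|D_t|$. Divide the $D_t$ by $\hat\sigma$, and add independent $N(0,e^{-16L}I_d)$ vectors. We keep the notation $D_t$ for the result.

\medskip\noindent\emph{Filtering.}
Call $(t,n)$ admissible if $n\ge1$ and $[t-\ell,t+\ell]\subset[1,N-1]$, where $\ell=n\lambda^{21}$. Divide $[0,\pi]$ into $n\lambda^{16}$ \emph{bands} of equal width $\Delta$. Divide each band into $K$ pairs of \emph{cells}, each cell having width $W=\Delta/(2K)$. There are at most $N$ cells. For a cell $g$ with left endpoint $\omega_g$ and $1\le j\le p$, put
\[
H_{gjl}(r)=e^{ir\omega_g}\int\varphi_j(x)x^le^{irWx}\,dx,\qquad
Z_{gj}=\Big(\sum_{|r|\le\ell}H_{gjl}(r)D_{t-r}\Big)_{0\le l<L}\in\C^p.
\]
By \eqref{eq:moments}, a jump $\delta$ at time $t$ adds the same vector $\iota(\delta)=(\delta,0,\dots,0)$ to every $Z_{gj}$.

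\medskip\noindent\emph{One estimate from each cell.}
For a candidate jump $u\ne0$, let $y_g$ be the root of
\begin{equation}\label{eq:root}
y\longmapsto\det\big(Z_{g1}-y\,\iota(u),\dots,Z_{gp}-y\,\iota(u)\big).
\end{equation}
This function is affine in $y$. Adding $\iota(u)$ to all columns adds $1$ to $y_g$. Multiplying all columns by a nonzero complex number multiplies $y_g$ by that number.

\medskip\noindent\emph{Combining the cells.}
Write $y_i,y_i'$ for the two estimates in pair $i$. Let
\[
\chi(y)=\frac1{1+|y|^2},\qquad
\psi(y)=\frac{\operatorname{Re}y}{1+|y|^2},\qquad
w(\alpha)=e^{-8L(1/2-\alpha)_+}.
\]
For a scale $s$ and each band $b$, define
\begin{equation}\label{eq:stat}
\hat\alpha_b=\frac1K\sum_{i\in b}\chi\Big(\frac{y_i-y_i'}s\Big),\qquad
w_b=w(\hat\alpha_b),\qquad
S=\sum_bw_b\sum_{i\in b}\psi\Big(\frac{y_i}s\Big).
\end{equation}
If \eqref{eq:root} is constant for a cell, its pair is omitted from all such sums. Report the interval $[t-\ell,t+\ell]$ if
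\begin{equation}\label{eq:rule}
S>\lambda^6\Big(\sum_bw_b\Big)^{1/2}
\end{equation}
for some nonzero $u\in e^{-2L^2}\Z^d\cap[-1,1]^d$ and some $s=\lambda2^j$ with $1\le2^j\le2N$. Reject $H_0$ if any interval is reported.

\medskip
The weights favor bands whose estimates agree to within $s$. Without a change, the phases of these estimates cancel across bands. A change pulls all of them in the same direction.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} with any $\kappa$-regular innovations, any square-summable coefficients and any sequence of means. With probability at least $1-e^{-L}$, the following statements hold for all admissible $(t,n)$, with $\ell=n\lambda^{21}$.
\begin{enumerate}
\item[(i)] If $[t-\ell,t+\ell]$ is reported, it contains a change-point.
\item[(ii)] If $t$ is the only change-point in $[t-\ell,t+\ell]$ and $\rho_n(\delta_t)\ge\lambda^{12}$, then this interval is reported.
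\end{enumerate}
\end{theorem}

\begin{remark}
The size of the test is at most $e^{-L}\le1/N$. The number of change-points is unrestricted. If there is just one and (ii) applies, the center of a shortest reported interval estimates it to within $n\lambda^{21}$.
\end{remark}

\begin{proof}
We may assume $\sigma>0$. Call an event \emph{overwhelming} if its complement has probability at most $\exp(-cL^5)$. An intersection of $\exp(CL^3)$ such events is again overwhelming.

\medskip\noindent\emph{Step 1: reduction to deterministic parameters.}
Put $\sigma_B^2=\sum_k\|B_k\|^2$. By Chebyshev's inequality,
\[
\Prob\big(\max_t|D_t|>e^{2L}\sigma\big)\le CN\kappa^2e^{-4L}
\]
for the original differences. Now take $t$ maximizing $|\delta_t|$. If $\sigma\le e^{2L}\sigma_B$, Lemma \ref{lem:std}(c), applied to a suitable coordinate, gives $\Prob(|D_t|<e^{-4L}\sigma)\le2\kappa\sqrt d\,e^{-2L}$. Otherwise $|\delta_t|=\sigma$, and Chebyshev's inequality bounds this probability by $4\kappa^2e^{-4L}$. So $\sigma\le\hat\sigma\le e^{7L}\sigma$ with probability at least $1-e^{-L}/2$.

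In this range there are at most $e^{4L^3}$ possible values of $(\hat\sigma,t,n,u,s)$. By a union bound, it is enough to treat these parameters as deterministic and to prove each assertion on an overwhelming event. Append the added Gaussian noise, in standardized form and for all times in $\Z$, to the innovations. They remain $\kappa$-regular. With $B(\omega)=\sum_kB_ke^{-ik\omega}$, the normalized model satisfies
\begin{equation}\label{eq:norm}
\sum_k\|B_k\|^2\le2,\qquad|\delta_t|\le1,\qquad B(\omega)B(\omega)^*\succeq e^{-16L}I_d.
\end{equation}

There are two cases. In case (i), the interval contains no change-point, $u$ and $s$ are arbitrary, and we put $x=0$. In case (ii), we obtain $u$ by rounding $\delta_t$ towards zero on the grid, choose $s$ in Step 7, and put $x=1/s$. Since $e^{-8L}\hat\sigma\le e^{-L}\sigma$, the hypothesis in (ii) provides a contrast $q$ with
\begin{equation}\label{eq:q}
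q_0^T\delta_t=1,\qquad\Var\Big(\sum_{|r|\le n}q_r^TV_{t-r}\Big)\le\lambda^{-24}
\end{equation}
in the normalized model. The added noise forces $|q|\le e^{8L}$. Hence $q_0^Tu\ge1/2$, and in particular $u\ne0$.

\medskip\noindent\emph{Step 2: standard coordinates.}
Let
\[
Z_{gj}^\circ(t)=\Big(\sum_{r\in\Z}H_{gjl}(r)V_{t-r}\Big)_{0\le l<L}
\]
be the untruncated noise part of $Z_{gj}$. As a filter applied to $\xi$, its $l$th block has transfer function
\begin{equation}\label{eq:transfer}
\frac{2\pi}W\,\varphi_j\Big(\frac{\omega-\omega_g}W\Big)\Big(\frac{\omega-\omega_g}W\Big)^lB(\omega),\qquad-\pi<\omega\le\pi.
\end{equation}
Let $\Lambda_{gj}$ be the positive square root of the Gram matrix of its $p$ coefficient sequences. The lower bound on $\varphi_j$ and Lemma \ref{lem:classical}(c) give
\[
\int\varphi_j(v)^2\Big|\sum_{l<L}\theta_lv^l\Big|^2dv\ge L^{-CL}\sum_{l<L}|\theta_l|^2.
\]
Here we also used that the coefficients of a polynomial of degree less than $L$ are at most $C^L$ times its supremum on $[-1,1]$. By \eqref{eq:norm}, $\Lambda_{gj}$ is invertible, and its inverse has operator norm at most $e^{L^2}$.

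Put $\zeta_{gj}(t)=\Lambda_{gj}^{-1}Z_{gj}^\circ(t)$, and collect these vectors into $\zeta(t)$. The functions \eqref{eq:transfer} have essentially disjoint supports for distinct $(g,j)$, so all the coefficient sequences of $\zeta(t)$ are orthonormal. They are also orthogonal to all their complex conjugates, whose transforms are supported in $[-\pi,0]$. Hence $\zeta=\zeta(t)$ is standard.

Integrating by parts $L^2$ times gives $|H_{gjl}(r)|\le(CL^8/(|r|W))^{L^2}$. Since $\ell W\ge\lambda$, we obtain $\sum_{|r|>\ell}|H_{gjl}(r)|\le e^{-4L^2}$. By Lemma \ref{lem:std}(a), all truncation errors are at most $e^{-2L^2}$ on an overwhelming event. The coordinates of $\delta_t-u$ obey the same bound in case (ii). Consequently, on this event there is a vector $\zeta'$ with $|\zeta'-\zeta|\le1$ such that
\begin{equation}\label{eq:actual}
Z_{gj}=\Lambda_{gj}\zeta'_{gj}\ \text{ in case (i)},\qquad
Z_{gj}=\iota(u)+\Lambda_{gj}\zeta'_{gj}\ \text{ in case (ii)}.
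\end{equation}
From now on, $y_g(z)$ and $\hat\alpha_b(z)$ denote the quantities computed from the columns $\Lambda_{gj}z_{gj}$. By \eqref{eq:actual}, the observed value of $y_g/s$ is $y_g(\zeta')/s+x$. The observed value of $\hat\alpha_b$ is $\hat\alpha_b(\zeta')$ in both cases, because it involves only differences of estimates.

\medskip\noindent\emph{Step 3: stability of the estimates.}
For a cell $g$ we have $y_g=P/Q$. Here $P$ is the determinant of the columns $\Lambda_{gj}z_{gj}$, and $Q=\sum_jQ_j$, where $Q_j$ is that determinant with column $j$ replaced by $\iota(u)$. Both $P$ and $Q$ are nonzero polynomials.

Let $z_i\in\C^{2p^2}$ be the coordinates belonging to pair $i$, and write $y_i=P/Q$ and $y_i'=\tilde P/\tilde Q$. The polynomial $R=P\tilde Q-\tilde PQ$ is nonzero, since its two terms have different degrees in the first cell. Define
\[
M_i=(1+|z_i|)\big(1+M_P+M_Q+M_{\tilde P}+M_{\tilde Q}+M_R\big)(z_i).
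\]
Lemma \ref{lem:std}(a) gives $\Prob(|\zeta_i|>L^4)\le e^{-2L}$. Since $p\le L^2$, Lemma \ref{lem:poly} then gives
\begin{equation}\label{eq:M}
\E\min\{M_i(\zeta_i),e^L\}^2\le CL^{26}\le\lambda.
\end{equation}

For a smooth function $f$ on $\C=\R^2$, put $\|f\|_*=\sup|f|+\sup|y||\nabla f(y)|$. By \eqref{eq:rel}, each of the functions $y=y_i$ and $y=y_i-y_i'$ satisfies
\begin{equation}\label{eq:tame}
\big|f(y(z_i+h)/s)-f(y(z_i)/s)\big|\le C\|f\|_*\min\{1,M_i(z_i)|h|\}.
\end{equation}

We need two further consequences of \eqref{eq:rel}, valid where $M_i$ is finite. The derivative of $y_i-y_i'$ under dilation of the first cell is $y_i$. Therefore
\begin{equation}\label{eq:diff}
|y_i|\le M_i\,|y_i-y_i'|.
\end{equation}
The derivative of $Q$ under dilation of column $j$ is $Q-Q_j$, so $|Q_j|\le M_i|Q|$. Cramer's rule states that $P\,\iota(u)=\sum_jQ_j\Lambda_{gj}z_{gj}$. Hence, for either cell $g$ of pair $i$ and every $\theta\in\C^p$,
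\begin{equation}\label{eq:cramer}
|y_g|\,|\theta^T\iota(u)|\le M_i\sum_j|\theta^T\Lambda_{gj}z_{gj}|.
\end{equation}
This is how the procedure benefits from a good linear combination $\theta$ without knowing it.

\medskip\noindent\emph{Step 4: concentration.}
Call $F$ \emph{stable with coefficients} $\gamma=(\gamma_i)$ if, for all $z$ and $z'$,
\[
|F(z')-F(z)|\le\sum_i\gamma_i\min\{1,M_i(z_i)|z_i'-z_i|\}.
\]
We claim that, for such a real function $F$, on an overwhelming event,
\begin{equation}\label{eq:conc}
\sup_{|z'-\zeta|\le1}|F(z')-\med F(\zeta)|\le\lambda|\gamma|.
\end{equation}
Consider the set
\[
E=\Big\{z:\ F(z)\le\med F(\zeta),\ \ \sum_i\gamma_i^2M_i(z_i)^2\le8\lambda|\gamma|^2\Big\}.
\]
By \eqref{eq:M}, all $M_i(\zeta_i)$ are below $e^L$, except with probability at most $N\lambda e^{-2L}\le1/8$. Markov's inequality now gives $\Prob(\zeta\in E)\ge1/4$. By Lemma \ref{lem:std}(a), on an overwhelming event some $z\in E$ lies within $L^6$ of $\zeta$. Stability at this point $z$ and the Cauchy--Schwarz inequality give
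\[
F(z')\le\med F(\zeta)+\sqrt{8\lambda}\,(L^6+1)|\gamma|\le\med F(\zeta)+\lambda|\gamma|.
\]
The same argument for $-F$ proves \eqref{eq:conc}.

By \eqref{eq:tame}, $\hat\alpha_b$ is stable with coefficients $C/K$ for $i\in b$. Define the deterministic numbers
\[
\alpha_b=\med\hat\alpha_b(\zeta),\qquad a_b=w(\alpha_b),\qquad\A=\sum_ba_b.
\]
By \eqref{eq:conc}, on an overwhelming event, for all $b$ and at both $\zeta$ and $\zeta'$,
\begin{equation}\label{eq:weights}
|\hat\alpha_b-\alpha_b|\le C/\lambda,\qquad a_b/e\le w(\hat\alpha_b)\le ea_b.
\end{equation}
For $\|f\|_*<\infty$, put
\[
F_b^f(z)=\min\{w(\hat\alpha_b(z)),ea_b\}\sum_{i\in b}f(y_i(z)/s),\qquad F^f=\sum_bF_b^f.
\]
The function $\min\{w,ea_b\}$ has Lipschitz constant at most $8eLa_b$. Hence $F_b^f$ is stable with coefficients $CLa_b\|f\|_*$ for $i\in b$. For real $f$ with $\|f\|_*\le C$, it follows from \eqref{eq:conc} and $a_b\le1$ that, on an overwhelming event,
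\begin{equation}\label{eq:concF}
|F^f(\zeta')-\med F^f(\zeta)|\le\lambda^4\sqrt\A.
\end{equation}
By \eqref{eq:actual} and \eqref{eq:weights}, the observed statistic is $S=F^{f_x}(\zeta')$, where $f_x(y)=\psi(y+x)$.

\medskip\noindent\emph{Step 5: cancellation of the phases.}
Suppose that $f(e^{i\vartheta}y)=e^{i\nu\vartheta}f(y)$ for an integer $\nu\ne0$. We claim that
\begin{equation}\label{eq:sieve}
\|F^f(\zeta)\|_{L^2}\le C|\nu|^{1/2}\|f\|_*\,\lambda^5\sqrt\A.
\end{equation}
Let $\varpi_b$ be the left endpoint of band $b$, and put $U_b=F_b^f(\zeta(t))$. Let $\mathcal T$ be the time shift, which is unitary on $L^2$ by stationarity.

For a pair $j\in b$, each coordinate of $e^{-i\varpi_b}\zeta_j(t+1)-\zeta_j(t)$ is a linear form whose coefficient norm is at most $\Delta$. So this vector has norm at most $2L^8\Delta$ on an overwhelming event. Moreover, $F_b^f(e^{i\vartheta}z)=e^{i\nu\vartheta}F_b^f(z)$, and $\Delta\ge e^{-L}$. Stability and \eqref{eq:M} therefore give
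\[
|U_b|\le eKa_b\|f\|_*,\qquad
\|\mathcal TU_b-e^{i\nu\varpi_b}U_b\|_{L^2}\le K\lambda\Delta\,a_b\|f\|_*,
\]
where the first bound is used off the overwhelming event.

We finish with a large sieve argument. For $|z|=1$, let $v_b(z)=1+|z-e^{i\nu\varpi_b}|^2/\Delta^2$. The angles $\nu\varpi_b$ split into $|\nu|$ families, each of them $\Delta$-separated on the circle. Thus $\sup_z\sum_b1/v_b(z)\le C|\nu|$. By the spectral theorem and the Cauchy--Schwarz inequality,
\begin{align*}
\Big\|\sum_bU_b\Big\|_{L^2}^2
&\le C|\nu|\sum_b\|v_b(\mathcal T)^{1/2}U_b\|_{L^2}^2\\
&=C|\nu|\sum_b\Big(\|U_b\|_{L^2}^2+\Delta^{-2}\|\mathcal TU_b-e^{i\nu\varpi_b}U_b\|_{L^2}^2\Big).
\end{align*}
This proves \eqref{eq:sieve}.

Now expand $f_x=\sum_{\nu\in\Z}f_{x,\nu}$, where
\[
f_{x,\nu}(y)=\frac1{2\pi}\int_0^{2\pi}f_x(e^{i\vartheta}y)e^{-i\nu\vartheta}\,d\vartheta.
\]
For $0\le x\le1$ and $0\le j\le3$, we have $|y|^j|\nabla^jf_x(y)|\le C$. Two integrations by parts give $\|f_{x,\nu}\|_*\le C/(1+\nu^2)$. Summing \eqref{eq:sieve} over $\nu\ne0$ bounds the $L^2$ norm, and hence the median, of $F^{f_x-f_{x,0}}(\zeta)$ by $C\lambda^5\sqrt\A$ in absolute value. Apply \eqref{eq:concF} to $f_x-f_{x,0}$ and to $f_{x,0}$. On an overwhelming event,
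\begin{equation}\label{eq:key}
|S-\med F^{f_{x,0}}(\zeta)|\le C\lambda^5\sqrt\A.
\end{equation}
In case (i), $x=0$ and $f_{0,0}=0$. Since $\sum_bw_b\ge\A/e$, inequality \eqref{eq:rule} fails. This proves (i).

\medskip\noindent\emph{Step 6: the effect of a jump.}
We show that, in case (ii), inequality \eqref{eq:rule} holds on an overwhelming event provided that
\begin{equation}\label{eq:enough}
\A\ge\lambda^{13}s^2.
\end{equation}
For fixed $y$, let $\Psi(v)$ be the average of $\frac12\log(1+|e^{i\vartheta}y+v|^2)$ over $\vartheta$. This is a radial function of $v\in\C$, and its radial derivative at $x$ is $f_{x,0}(y)$. Its Laplacian is the average of $2(1+|e^{i\vartheta}y+v|^2)^{-2}$. The divergence theorem on the disc of radius $x\le1$ gives
\begin{equation}\label{eq:drift}
f_{x,0}(y)\ge\frac{x}{(1+(1+|y|)^2)^2}.
\end{equation}
In particular, every term of $F^{f_{x,0}}$ is nonnegative.

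Bands with $\alpha_b<1/4$ have $a_b\le e^{-2L}$, so the remaining bands carry at least half of $\A$. By \eqref{eq:weights}, each remaining band has $\hat\alpha_b(\zeta)\ge1/5$. At least $K/10$ of its pairs then satisfy $|y_i-y_i'|\le3s$. Also, by \eqref{eq:M} and Markov's inequality, with probability at least $3/4$,
\[
\sum_ba_b\,\#\{i\in b:M_i(\zeta_i)>\lambda\}\le4K\A/\lambda.
\]
A pair with $|y_i-y_i'|\le3s$ and $M_i\le\lambda$ has $|y_i|\le3\lambda s$, by \eqref{eq:diff}. So \eqref{eq:drift} shows that, with probability greater than $1/2$,
\[
F^{f_{x,0}}(\zeta)\ge cx\lambda^{-4}K\A\Big(\frac1{20}-\frac4\lambda\Big)\ge\frac{c\A}s.
\]
The median obeys the same bound. By \eqref{eq:key}, $S\ge c\A/s-C\lambda^5\sqrt\A$ on an overwhelming event. Under \eqref{eq:enough} this exceeds $\lambda^6\sqrt{e\A}$, and \eqref{eq:rule} follows.

\medskip\noindent\emph{Step 7: choice of the scale.}
It remains to find $s$ satisfying \eqref{eq:enough}. With $q$ from \eqref{eq:q}, put $q(\omega)=\sum_rq_re^{-ir\omega}$ and $G(\omega)=q(\omega)^Tu$. For each band define
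\[
G_b=\min_{\omega\in b}|G(\omega)|,\qquad
E_b=\int_b|q(\omega)^TB(\omega)|^2d\omega+e^{-2L},\qquad
\tau_b=\frac{\sqrt{E_b}}{WG_b}\in(0,\infty].
\]
By \eqref{eq:q} and Lemma \ref{lem:std}(c), $\sum_bE_b\le CL^2\lambda^{-24}$.

We first show that
\begin{equation}\label{eq:good}
s\ge\lambda\tau_b\quad\Longrightarrow\quad a_b=1.
\end{equation}
For a cell $g$ of band $b$, take $\theta=(W^lq^{(l)}(\omega_g)/l!)_{0\le l<L}$. Then $\theta^T\iota(u)=G(\omega_g)$. On the cell, the Taylor polynomial with these coefficients differs from $q(\omega)$ by at most $(nW)^L\sum_r|q_r|\le e^{-L}$. By \eqref{eq:transfer},
\[
\E\sum_j|\theta^TZ_{gj}^\circ|\le Cp\kappa L^4\sqrt{E_b}/W\le CL^7\tau_bG_b.
\]
Now use \eqref{eq:cramer}, splitting according to whether $M_i>\lambda^{2/3}$. If $s\ge\lambda\tau_b$, we get
\[
\Prob\big(|y_g(\zeta)|>s/10\big)\le\lambda^{-1/3}+CL^7\lambda^{-1/3}\le1/100.
\]
Hence $\E\hat\alpha_b(\zeta)>3/4$. Since $\hat\alpha_b\le1$, this forces $\alpha_b\ge1/2$, proving \eqref{eq:good}.

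We next count these bands. Let $I=\int_0^\pi|G|$. The coefficients of $G$ are real, so $|G|$ and $|G'|$ are even. Thus $I\ge\pi q_0^Tu\ge1$ and $\max|G|\le(2n+1)I/\pi\le nI$. By Lemma \ref{lem:classical}(b),
\[
\sum_b\Delta G_b\ge I-\Delta\int_0^\pi|G'|\ge(1-n\Delta)I\ge I/2.
\]
If the bands with $\tau_b\le1$ contribute at least $I/4$ to this sum, there are at least $1/(4n\Delta)\ge c\lambda^{16}$ of them. Otherwise the Cauchy--Schwarz inequality gives
\[
\sum_{\tau_b>1}\tau_b^{-2}\ge\frac{\big(\sum_{\tau_b>1}WG_b\big)^2}{\sum_bE_b}
\ge\frac{c\lambda^{24}}{K^2L^2}.
\]
In both cases, $\sum_b\min\{1,\tau_b^{-2}\}\ge c\lambda^{16}/L^2$. Bands with $\tau_b>N$ contribute at most $1/N$. Sorting the others dyadically, we find $j$ with $1\le2^j\le2N$ such that
\[
\#\{b:\tau_b\le2^j\}\ge c\,4^j\lambda^{16}/L^3.
\]
Take $s=\lambda2^j$. By \eqref{eq:good}, $\A\ge c\lambda^{14}s^2/L^3\ge\lambda^{13}s^2$. This is \eqref{eq:enough}, and (ii) follows.
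\end{proof}

Although $\rho_n$ is defined through linear contrasts, it limits all tests, also when the innovations are not Gaussian.

\begin{theorem}\label{thm:converse}
Fix a noise process as in Theorem \ref{thm:main} and the value of $\sigma$ in \eqref{eq:rho}. Suppose that $D_{t-n},\dots,D_{t+n}$ are recorded with independent $N(0,e^{-2L}\sigma^2I_d)$ errors. The total variation distance between their law with no change and their law with a single jump $\delta$ at $t$ is at most $\kappa^2\rho_n(\delta)$. This also holds for $L=\infty$.
\end{theorem}

\begin{proof}
Append the standardized recording errors to the innovations, and write the recorded noise as $T\xi$, with $T$ a linear map on $\ell^2$. By (P), the denominator in \eqref{eq:rho} is at most $\kappa^2|T^*q|^2$. So $|q_0^T\delta|\le\kappa\rho_n(\delta)|T^*q|$ for every $q$. If $\rho_n(\delta)$ is finite, duality shows that the jump equals $Th$ for some $h$ in the row space of $T$ with $|h|\le\kappa\rho_n(\delta)$. Apply (H) to the standard vector given by an orthonormal basis of this row space. The result follows because total variation distance is at most $d_H$.
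\end{proof}

We now show that an unknown multivariate filter has a real cost, even when the date and the jump are known.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $N\ge16$ be even, and let $\rho>0$. Let $k\ge1$ and $n$ be integers with $4k\le n<N/2$ and $(d-1)k<N/2$. Suppose that $Ck\log N\le L\le\infty$, for a sufficiently large absolute constant $C$, and that
\begin{equation}\label{eq:short}
20\rho^2N\le(d-1)kn.
\end{equation}
Put $\delta=\rho\sqrt{5/n}\,e_1$. For every test based on $Y_1,\dots,Y_N$, there is a Gaussian process of the form \eqref{eq:lin}, with positive-definite $\Sigma$ and $\rho_n(\delta)\ge\rho$, for which the following holds. The error probabilities of the test, under a zero mean and under a change from $-\delta/2$ to $\delta/2$ at $N/2$, add up to at least $1/2$.
\end{theorem}

\begin{proof}
Put $J=(d-1)k$ and $\omega_j=2\pi j/N$. Partition $\{1,\dots,J\}$ into sets $J_2,\dots,J_d$ of size $k$. Let $\gamma_j(t)$ be independent, stationary, circular complex Gaussian AR(1) processes, with variance one and a coefficient $\vartheta<1$ to be chosen. With an independent standard Gaussian white noise $\varepsilon_t$, define
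\[
X_t^a=N^{2k+1}\sum_{j\in J_a}\operatorname{Re}\big(\gamma_j(t)e^{i\omega_jt}\big)\quad(a\ge2),\qquad
X_t^1=\varepsilon_t+\sum_{a=2}^d\sum_{r=0}^{2k-1}b_{ar}X_{t-r}^a.
\]
Each $X^a$ with $a\ge2$ has a positive rational spectral density. So, for every $b$, the process $X$ has the form \eqref{eq:lin} with standard Gaussian innovations, and $\Sigma$ is positive-definite.

A statistician who knows $b$ can subtract the double sum from $Y_t^1$ and compare the averages of $\lceil n/2\rceil$ residuals on the two sides of $N/2$. This is a contrast of the kind in \eqref{eq:rho}, with signal $|\delta|$ and variance at most $4/n$. If $\sum|b_{ar}|\le N^2$, then $\sigma$ and $|q|$ are at most $N^{C'k}$, for an absolute constant $C'$. The recording error then adds at most $1/n$ to the variance, and $\rho_n(\delta)\ge\rho$.

Now draw the $b_{ar}$ independently from $N(0,1)$. Let $H$ be the $N\times2J$ matrix of the regressors $X_{t-r}^a$, and let $v\in\R^N$ be the step from $-1/2$ to $1/2$. Given $X^2,\dots,X^d$, the first coordinate of the data is Gaussian with covariance $I+HH^T$. Its mean is $0$ under one hypothesis and $|\delta|v$ under the other. The conditional total variation distance is thus at most $|\delta|\sqrt{\mathcal R}/2$, where
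\[
\mathcal R=v^T(I+HH^T)^{-1}v=\min_h\big(|v-Hh|^2+|h|^2\big).
\]

Consider first the limit $\vartheta=1$, in which the $\gamma_j$ are constant in time. With probability at least $1-1/N$, all of them have modulus at least $1/N$. Write $v_t=\sum_{j\ne0}\hat v_je^{i\omega_jt}$, with $-N/2<j\le N/2$. Then $|\hat v_j|\le1/(2|j|)$, so the terms with $|j|>J$ have total squared norm at most $N/(2J)$.

The remaining terms equal $Hh$ for a real vector $h$. To find it, use Lagrange interpolation, for each $a$, at the $2k$ points $e^{\pm i\omega_j}$ with $j\in J_a$. These points are $4/N$-separated, so the coefficients of each Lagrange polynomial have absolute sum at most $N^{2k-1}$. The values to be interpolated have modulus at most $N^{-2k}$. Hence $|h|\le2J/N<1$, and $\mathcal R<N/J$.

Since $\mathcal R$ is continuous in $H$, we can fix $\vartheta<1$ with $\Prob(\mathcal R<N/J)\ge1-2/N$. By \eqref{eq:short}, the two mixtures over $b$ are within $1/4+2/N$ in total variation. So the sum of the error probabilities has average at least $3/4-2/N$. The event $\sum|b_{ar}|>N^2$ has probability at most $1/N$ and contributes at most $2/N$ to that average. Some $b$ outside this event therefore has error sum at least $3/4-4/N\ge1/2$.
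\end{proof}

\begin{remark}
Take $d=2$ and a fixed $\rho$. For $L=\lceil\log^2N\rceil$, Theorem \ref{thm:lower} applies with $k\asymp\log N$ and $n\asymp N/\log N$. So the two losses in Theorem \ref{thm:main}(ii) cannot both be constants. For $L=\infty$ and fixed $d$ we may take $k=\lfloor n/4\rfloor$, and a change with $\rho_n\ge\rho$ can stay hidden until $N$ is of order $dn^2/\rho^2$. So the recording error in \eqref{eq:rho} cannot be dropped, whatever powers of $\log N$ are allowed.
\end{remark}

\begin{remark}\label{rem:tails}
Some condition on the tails of the innovations is also necessary. Let $X$ be a scalar random walk with Student steps of finite variance. Then (H) holds, and $\rho_1(\delta)\asymp|\delta|$ for jumps of polylogarithmic size. Place such a jump at a uniformly chosen time in the middle half of the sample. Under $H_0$, the likelihood ratio of the differences is an average of about $N/2$ independent terms of mean one, each bounded by a power of $2+|\delta|$. It tends to one, so the jump cannot be detected.
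\end{remark}

\section{Application}\label{sec:app}

We return to the case of a singular long-run covariance matrix. Fix a process $X_t=\sum_kC_k\xi(t-k)$ with regular innovations and square-summable coefficients, and let $C(\omega)=\sum_kC_ke^{-ik\omega}$. Suppose there is a single change, at $[k^*N]$ with $0<k^*<1$, whose jump $\delta=\delta_N$ is bounded. We take $L=\lceil\log^2N\rceil$. In this section constants may depend on all the fixed quantities.

\begin{proposition}\label{prop:rates}
Let $v(z)$ be a polynomial with coefficients in $\R^d$. Suppose that $|v(e^{-i\omega})^TC(\omega)|=O(|\omega|^\gamma)$ on $[-\pi,\pi]$ for some $\gamma>-1/2$. There is a constant $a$ such that the power of the test tends to one whenever
\[
|v(1)^T\delta_N|\ge N^{-1/2-\gamma}(\log N)^a.
\]
\end{proposition}

\begin{proof}
Take the largest $n$ admissible at the change-point, so that $n\asymp N/\lambda^{21}$. Let $\eta$ be smooth, supported in $[-1/2,1/2]$ and equal to one near zero. Use the contrast
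\[
q(\omega)=v(e^{-i\omega})\sum_r\eta(r/n)e^{-ir\omega}.
\]
For large $n$ it has $q_0=v(1)$. The sum is $O(n(1+n|\omega|)^{-j})$ for every $j$, and differencing multiplies $C(\omega)$ by a factor of modulus at most $|\omega|$. So the variance in \eqref{eq:rho} is $O(n^{-1-2\gamma})$. The recording error contributes $O(ne^{-2L})$, which is negligible. Hence $\rho_n(\delta_N)\ge c|v(1)^T\delta_N|n^{1/2+\gamma}$, and Theorem \ref{thm:main} applies.
\end{proof}

In model \eqref{eq:lin}, $C(\omega)$ is Lipschitz. We may take $\gamma=0$ for each coordinate vector, and obtain the usual rate $N^{-1/2}$ up to logarithms. If the innovations are also $m$-dependent, then $\Sigma=C(0)\Sigma_\xi C(0)^T$, where their long-run covariance matrix $\Sigma_\xi$ is positive-definite by Lemma \ref{lem:std}(c). Every $v\in\ker\Sigma$ thus has $v^TC(0)=0$, and we may take $\gamma=1$. The component of the jump in $\ker\Sigma$ is therefore detected at rate $N^{-3/2}$, up to logarithms, without knowledge of the rank or the kernel of $\Sigma$.

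Negative values of $\gamma$ cover long memory. Nonconstant polynomials $v$ cover relations that involve lags, such as the one between an opening price and the previous closing price.

\section{Conclusion}

For a multivariate linear process with regular innovations, valid change-point inference needs no assumption on the coefficients. Theorems \ref{thm:main} and \ref{thm:converse} show that one procedure comes within polylogarithmic factors of the best test for each process, at any quasi-polynomial recording precision. Theorem \ref{thm:lower} shows that some such loss, and some limit on the precision, are necessary. A singular long-run covariance matrix, which invalidates the usual normalization, is a source of additional power.

These results describe what is statistically possible. The exponents are very large and the search over $u$ is expensive, so the procedure is not meant for use at ordinary sample sizes, and we report no simulations. When $\Sigma$ is known to exist and to be positive-definite, the cumulative sum test needs no logarithmic factor and weaker assumptions on the innovations. It remains open to find the correct powers of the logarithm, a practical version of the procedure, and the best guarantee for heavy-tailed innovations, which must be weaker by Remark \ref{rem:tails}.

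\end{document}
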